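# Designs that remove the inconsistency region of the Bayes factor for nonnested linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Maruyama [*Bernoulli* **22** (2016) 2080–2100] found that a $g$-prior Bayes factor for two nonnested linear models, of dimensions about $n/r$ and $n/s$, has an inconsistency region. We ask whether the design can make such a region empty. For the hyper-$g$ and similar priors and $r<s$, this happens exactly when the largest squared canonical correlation between the models is asymptotically at most $\{1+\sqrt{(r-1)(s-1)}\}/s$. For two rival ANOVA factors whose levels are replicated $r$ and $s$ times, a suitable layout exists if and only if $s\le(r-1)(r-2)^2+2$, and Ramanujan graphs supply one. Changing the shape of the prior on the effects cannot extend this range. Under Cauchy, horseshoe or Dirichlet process priors, no such layout exists for any $r<s$. Unequal replication removes the obstruction for the hyper-$g$ prior.

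## 1. Introduction

Consider two normal linear models for an $n$-vector of responses,

$$
M_j:\ Y=1_n\alpha+X_j\beta_j+\varepsilon,\qquad M_i:\ Y=1_n\alpha+X_i\beta_i+\varepsilon,\tag{1.1}
$$

where $\varepsilon\sim N(0,\sigma^2I_n)$. The matrices $X_j$ and $X_i$ have centered columns and full column ranks $j$ and $i$. We write $M_0$ for the model with an intercept only. Both dimensions grow in proportion to the sample size:

$$
n/j\to r,\qquad n/i\to s,\qquad 1<r\le s<\infty .\tag{1.2}
$$

When a dimension is proportional to $n$, a Bayes factor may select the wrong model on a set of parameter values, called its inconsistency region. For nested models, Moreno, Girón and Casella [18] determine this region under intrinsic priors, and Wang and Sun [23] under a beta-prime mixture of $g$-priors. Moreno, Serrano-Pérez and Torres-Ruiz [19] compare the regions of several priors. The region around $M_0$ can be removed by a suitable mixing distribution, as shown for ANOVA models by Berger, Ghosh and Mukhopadhyay [3] and Wang [21]. Girón et al. [11] treat nonnested models when at least one dimension is $o(n)$, and Wang and Maruyama [22] treat the regime (1.2), their Scenario 3.

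The regions in [22] are described by two pseudo-distances, from the true model to $M_0$ and to its rival. For a given design these two numbers cannot vary freely, and some points of the region may correspond to no coefficient vector. This suggests a question: *can the design be chosen so that no point of the inconsistency region occurs?* Nested models offer no such freedom, since the position of one subspace inside another is determined by their dimensions. For nonnested models the angles between the subspaces can be chosen.

In this paper, we answer the question for mixtures of $g$-priors by a sharp bound on the largest canonical correlation. We then consider two rival classifications of the same observations. There the design is a bipartite graph, and the Alon–Boppana bound limits how small that correlation can be. The outcome is an exact condition on the two replication numbers. We show that the condition remains necessary for essentially every scale mixture prior on the effects, and that heavy tails make matters worse.

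Designs for model discrimination go back at least to Atkinson and Fedorov [1], and Jones et al. [14] use subspace angles as a criterion. Graph spectra are known to govern the precision of estimated effects; see Bailey and Cameron [2] and Jochmans and Weidner [13]. To our knowledge, neither line of work has been connected with Bayes factor consistency.

Section 2 describes the Bayes factors, and Section 3 gives the criterion for a general design. Section 4 treats two-way layouts and general priors. Section 5 contains some remarks, and the proofs are in the Appendix.

## 2. Bayes factor

In every model we take $p(\alpha,\sigma^2)\propto1/\sigma^2$. Under $M_j$, let $\beta_j\mid g,\sigma^2\sim N(0,g\sigma^2(X_j'X_j)^{-1})$, where $g$ has a proper prior $\pi_n$. With $R_j^2$ the coefficient of determination, it is well known [15] that

$$
\operatorname{BF}[M_j:M_0]=\int_0^\infty\frac{(1+g)^{(n-j-1)/2}}{\{1+g(1-R_j^2)\}^{(n-1)/2}}\,\pi_n(dg).\tag{2.1}
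$$

As in [22], we set $\operatorname{BF}[M_j:M_i]=\operatorname{BF}[M_j:M_0]/\operatorname{BF}[M_i:M_0]$. The two models may use different priors on $g$.

We call $\pi_n$ *regular* if it gives probability $e^{-o(n)}$ to every nonempty open interval in $(0,\infty)$. Examples are the hyper-$g$ and hyper-$g/n$ priors of [15], and the beta-prime prior $\pi(g)\propto g^b(1+g)^{-a-b-2}$ with fixed $a,b>-1$.

The choice studied in [22], taken from Maruyama and George [17], is a fixed $a>-1$ with $b=(n-j-1)/2-a-2$. It is not regular, and it gives the closed form

$$
\operatorname{BF}[M_j:M_0]=\frac{\Gamma(j/2+a+1)\,\Gamma((n-j-1)/2)}{\Gamma(a+1)\,\Gamma((n-1)/2)}\,(1-R_j^2)^{-(n-j-1)/2+a+1}.\tag{2.2}
$$

Put $\Phi_r(t)=0$ for $t\le0$, and

$$
\Phi_r(t)=-\frac1r\log\{1+(r-1)t\}-\Big(1-\frac1r\Big)\log(1-t),\qquad 0<t<1 .
$$

The following lemma is a standard Laplace-type calculation.

**Lemma 1.** *Suppose that $n/j\to r$ and $R_j^2\to1/r+(1-1/r)t$ in probability, where $t<1$. Then $(2/n)\log\operatorname{BF}[M_j:M_0]$ converges in probability to $\Phi_r(t)$ under a regular prior, and to $-(\log r)/r-(1-1/r)\log(1-t)$ for (2.2).*

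**Proof.** See the Appendix. ∎

## 3. Bayes factor consistency for a given design

A *design* is a sequence of pairs $(X_j,X_i)$ satisfying (1.2), with $n$ running through an infinite set. Let $H_j$ and $H_i$ be the projections onto the two column spaces. The pseudo-distances under $M_j$ are

$$
\delta_{j0}=\frac{\|X_j\beta_j\|^2}{n\sigma^2},\qquad \delta_{ji}=\frac{\|(I_n-H_i)X_j\beta_j\|^2}{n\sigma^2},
$$

and a star denotes a limit.

We say that the Bayes factor is *consistent under $M_j$* if $\operatorname{BF}[M_j:M_i]\to\infty$ in probability along every subsequence and every parameter sequence of $M_j$ with $0<\delta_{ji}^*\le\delta_{j0}^*<\infty$. Consistency under $M_i$ is defined by exchanging the indices. If both hold, the Bayes factor is *fully consistent* on the design: its inconsistency region is empty.

The largest canonical correlation between the models is the operator norm $\rho_n=\|H_iH_j\|$. Write $\rho=\limsup\rho_n$ and

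$$
c_*(r,s)=\frac{1+\sqrt{(r-1)(s-1)}}{s}.\tag{3.1}
$$

**Theorem 1.** *Let the priors on $g$ be regular.*

(a) *The Bayes factor is consistent under $M_i$ on every design. If $r=s$, it is fully consistent.*

(b) *If $r<s$, it is fully consistent if and only if $\rho^2\le c_*(r,s)$.*

(c) *Let $r<s$ and $\rho^2>c_*(r,s)$. If $\rho<1$, the equation*

$$
\Phi_r(t)=\Phi_s\Big(\frac{s\rho^2-1}{s-1}\,t\Big)
$$

*has a unique root $\bar t\in(0,1)$; put $\bar\delta(\rho)=\bar t/(1-\bar t)$, and put $\bar\delta(1)=\infty$. For each $\delta\in(0,\bar\delta(\rho))$ there are parameters of $M_j$, along a subsequence, with $\delta^*_{j0}=\delta$ and $\delta^*_{ji}>0$, for which $\operatorname{BF}[M_j:M_i]\to0$ exponentially fast in probability. Whenever $\delta_{j0}^*>\bar\delta(\rho)$, the true model $M_j$ is selected with probability tending to one.*

**Proof.** See the Appendix. ∎

Several features of the theorem deserve comment. First, the models need not be close to orthogonal, since $c_*$ is a positive constant. Second, the threshold is the same for all regular priors. Third, $\bar\delta(\rho)$ increases with $\rho$, so reducing $\rho$ is useful even when the threshold is out of reach.

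Finally, $c_*<1$ for $r<s$, while a single shared regressor forces $\rho=1$. One should then move the shared regressors into the base model and give them a flat prior. The theorem applies to the projected problem, with $r$, $s$ and $\rho$ recomputed there. Thus a base model larger than $M_0$, the choice preferred in [22], can remove the region entirely. The harm that a large shared signal does to nested comparisons is the conditional Lindley paradox of Som, Hans and MacEachern [20].

For the closed-form Bayes factor, the design helps only on a curve in the $(r,s)$-plane.

**Theorem 2.** *Let $r<s$. The Bayes factor based on (2.2) is fully consistent if and only if $r^{1/r}=s^{1/s}$ and $\rho^2\le1-1/r+1/s$.*

**Proof.** See the Appendix. ∎

## 4. Application to two-way layouts

Suppose that $n$ observations are classified by a factor $A$ with $p$ levels and by a factor $B$ with $q$ levels, and that exactly one factor affects the response. The models $M_A$ and $M_B$ are of the form (1.1), with $j=p-1$ and $i=q-1$. In a complete factorial they are orthogonal, but then $n\ge pq$. Under (1.2), almost all cells are empty.

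A layout is *equireplicate* if each level of $A$ occurs $r$ times and each level of $B$ occurs $s$ times, where $2\le r<s$ are integers. Let $N$ be the $p\times q$ matrix of cell counts. It defines a bipartite multigraph with degrees $r$ and $s$, and $\rho_n\sqrt{rs}$ is the second largest singular value of $N$. Put

$$
\rho_0=\frac{\sqrt{r-1}+\sqrt{s-1}}{\sqrt{rs}} .
$$

The Alon–Boppana bound of Feng and Li [9] gives $\rho\ge\rho_0$; a version that allows multiple edges is Lemma 2 below. Marcus, Spielman and Srivastava [16, Theorem 5.6] prove that for all $r,s\ge3$ there is an infinite sequence of such graphs with $\rho_n\le\rho_0$. These are called Ramanujan graphs.

**Theorem 3.** *Let $2\le r<s$ be integers, and let the priors on $g$ be regular. There is an equireplicate design on which the Bayes factor is fully consistent if and only if*

$$
s\le(r-1)(r-2)^2+2.\tag{4.1}
$$

*When (4.1) holds, every sequence of Ramanujan graphs is such a design. The Bayes factor based on (2.2) is not fully consistent on any equireplicate design.*

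**Proof.** See the Appendix. ∎

For $r=2,3,4,5$, the right-hand side of (4.1) is $2,4,14,38$. Under (4.1), the inequality $\rho_0^2<c_*$ is strict. By Brito, Dumitriu and Harris [5, Theorem 4], a uniformly random equireplicate layout without repeated cells has $\rho_n\le\rho_0+o_P(1)$, so it too meets the threshold with probability tending to one.

When (4.1) fails, the failure is not confined to weak signals. For $(r,s)=(2,3)$, solving the equation in Theorem 1(c) gives $\bar\delta(\rho_0)\approx31$. Hence, however the observations are grouped into pairs and triples, each signal-to-noise ratio up to $30$ admits pair effects for which the hyper-$g$ Bayes factor overwhelmingly prefers the triples.

One may suspect that (4.1) is peculiar to normal priors. To examine this, write an observation at level $k$ of $A$ as $\alpha+\sigma(\theta_k+e)$ under $M_A$, with $e\sim N(0,1)$, and do likewise under $M_B$. We keep the prior on $(\alpha,\sigma^2)$ and give the standardized effects a proper prior, independent of $(\alpha,\sigma^2)$. The $g$-prior corresponds to independent $N(0,g/r)$ effects for $A$ and $N(0,g/s)$ effects for $B$. We now assume only the following.

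**(A)** The prior on the effects of $A$ is exchangeable. It may depend on $n$ in any way.

**(B)** The effects of $B$ are i.i.d. from a distribution drawn from a prior $\Pi_n$. There is a symmetric, nondegenerate random variable $\xi$, with $E|\xi|^\gamma<\infty$ for some $\gamma>0$, such that for all small $\tau>0$ every weak neighborhood of the law of $\tau\xi$ has $\Pi_n$-probability $e^{-o(n)}$.

Condition (B) holds for effects $\tau\xi_1,\dots,\tau\xi_q$, where the $\xi_l$ are independent copies of $\xi$ and $\tau$ has a regular prior. Let $T(x)=P(|\xi|>x)$ and $U(x)=E[\xi^2;|\xi|\le x]$. We call $\xi$ *heavy-tailed* if

$$
\liminf_{x\to\infty}\frac{x^4T(x)}{U(x)^2}>0.\tag{4.2}
$$

This holds for Student's $t$ with at most four degrees of freedom and for the horseshoe [6]. A fixed Dirichlet process whose base measure has support $\mathbb R$ has full weak support [10], so it satisfies (B) with a Cauchy $\xi$.

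**Theorem 4.** *Let $2\le r<s$ be integers, and assume (A) and (B). Suppose that (4.1) fails or that $\xi$ is heavy-tailed. Then on every equireplicate design there are uniformly bounded effects of $A$, along a subsequence, with $\delta^*_{AB}>0$, for which $\operatorname{BF}[M_A:M_B]\to0$ exponentially fast in probability.*

**Proof.** See the Appendix. ∎

Theorems 3 and 4 show that the $g$-prior attains the largest range of $(r,s)$ possible under (A) and (B). Table 1 collects the conclusions.

**Table 1.** Existence of an equireplicate design with an empty inconsistency region, for $2\le r<s$

| Prior | A design exists |
|---|---|
| Beta-prime prior giving (2.2) | never |
| Regular mixture of $g$-priors | if and only if $s\le(r-1)(r-2)^2+2$ |
| Any priors satisfying (A) and (B) | only if $s\le(r-1)(r-2)^2+2$ |
| Cauchy, horseshoe or Dirichlet process | never |

Two different mechanisms produce Theorem 4. For light tails, the misleading effects are weak and dense, and they lie near the top of the spectrum of $NN'$. For heavy tails, they are large and sparse. Each is just too small to be identified from $r$ observations, but a cluster of them at one level of $B$ is identified from $s$ observations. This second calibration is familiar from sparse mixture detection [8].

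The obstruction comes from equal replication. Consider the *one-at-a-time layout*, in which each of the cells $(k,1)$, $2\le k\le p$, and $(1,l)$, $2\le l\le q$, has one observation, and all other observations lie in the cell $(1,1)$.

**Theorem 5.** *Let $n/p\to r$ and $n/q\to s$, where $2\le r<s$ are real numbers. The one-at-a-time layout has $\rho^2=1/\{(r-1)(s-1)\}$, and under regular priors on $g$ the Bayes factor is fully consistent on it.*

**Proof.** See the Appendix. ∎

## 5. Concluding remarks

We have shown that for nonnested models the inconsistency region depends on the design as well as on the prior. Under regular mixtures of $g$-priors, one canonical correlation decides whether it is empty. For equireplicate layouts this leads to the bound (4.1), which no prior satisfying (A) and (B) improves.

As in [22], the design is fixed and all coefficient vectors are allowed. The misleading effects that we construct depend on the layout. This matters most in observational studies, where units with similar effects may be grouped together. If the levels of $B$ are assigned at random after the effects of $A$ are fixed, then $M_B$ captures on average only about a fraction $1/s<c_*$ of the signal.

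Two cases are left open. For light-tailed nonnormal priors such as the Laplace, we prove that (4.1) is necessary but do not determine the exact range. For unequal replication with $r<2$, we have not determined when the threshold (3.1) can be met.

## Appendix

Throughout, $Z$ is standard normal, and $C$ and $C'$ are positive constants that may change from line to line. Differentiation gives

$$
\Phi_r'(t)=\frac{(r-1)t}{(1-t)\{1+(r-1)t\}},\qquad0<t<1.\tag{A.1}
$$

Hence $\Phi_r(t)$ is strictly increasing in both $t\in(0,1)$ and $r>1$.

**Proof of Lemma 1.** Put $x=j/(n-1)$. The integrand in (2.1) is $\exp\{(n-1)F(g)/2\}$, where

$$
F(g)=(1-x)\log(1+g)-\log\{1+g(1-R_j^2)\}.
$$

If $R_j^2\le x$, the maximum over $g\ge0$ is at $g=0$. Otherwise it is at $1+g=(1-x)R_j^2/\{x(1-R_j^2)\}$. In both cases its value is $\Phi_{1/x}\{(R_j^2-x)/(1-x)\}$, which tends to $\Phi_r(t)$. This gives the upper bound.

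The function $F$ converges in probability, uniformly on bounded sets. Restricting the integral to a short interval near the maximizer of the limit, and using regularity, gives the lower bound. The assertion about (2.2) follows from Stirling's formula. ∎

**Proof of Theorem 1.** Let $M_j$ be true, and write

$$
\delta=\delta^*_{j0},\qquad t=\frac\delta{1+\delta},\qquad c=1-\frac{\delta^*_{ji}}{\delta}\in[0,1),\qquad \lambda=\frac{sc-1}{s-1}<1 .
$$

For a projection $H$ with $H1_n=0$, Chebyshev's inequality gives

$$
Y'HY/\sigma^2=\operatorname{tr}H+\|HX_j\beta_j\|^2/\sigma^2+O_P(\sqrt n).
$$

Therefore

$$
R_j^2\to\frac{1/r+\delta}{1+\delta}=\frac1r+\Big(1-\frac1r\Big)t,\qquad R_i^2\to\frac{1/s+c\delta}{1+\delta}=\frac1s+\Big(1-\frac1s\Big)\lambda t.\tag{A.2}
$$

By Lemma 1,

$$
\frac2n\log\operatorname{BF}[M_j:M_i]\to\Psi_\lambda(t):=\Phi_r(t)-\Phi_s(\lambda t).
$$

(a) If $M_i$ is true, the same argument shows that $(2/n)\log\operatorname{BF}[M_i:M_j]$ tends to $\Phi_s(t)-\Phi_r(\lambda't)$ for some $t\in(0,1)$ and $\lambda'<1$. This is positive, since $\Phi_r(\lambda't)<\Phi_r(t)\le\Phi_s(t)$. If $r=s$, the argument applies to both models.

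(b), (c) Since $j>i$ for large $n$, the ratio $\|H_iX_j\beta_j\|^2/\|X_j\beta_j\|^2$ takes exactly the values in $[0,\rho_n^2]$. So the pairs $(\delta,c)$ that occur along subsequences are exactly those with $\delta>0$, $0\le c\le\rho^2$ and $c<1$.

If $\lambda\le0$, then $\Psi_\lambda>0$. For $0<\lambda\le1$, formula (A.1) shows that $\Psi_\lambda'(t)$ has the sign of

$$
\ell(t)=(r-1)(1-\lambda t)\{1+(s-1)\lambda t\}-(s-1)\lambda^2(1-t)\{1+(r-1)t\}.
$$

The quadratic terms cancel, so $\ell$ is affine, with

$$
\ell(0)=(r-1)-(s-1)\lambda^2,\qquad \ell(1)=(r-1)(1-\lambda)\{1+(s-1)\lambda\}.
$$

Put $\lambda_*=\sqrt{(r-1)/(s-1)}<1$, which corresponds to $c=c_*$. As $\Psi_\lambda(0)=0$, there are three cases.

- If $\lambda\le\lambda_*$, then $\ell>0$ on $(0,1)$, and so $\Psi_\lambda>0$ there.
- If $\lambda_*<\lambda<1$, then $\Psi_\lambda$ first decreases and then increases to $+\infty$. It has one root in $(0,1)$, and is negative before the root and positive after it.
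- If $\lambda=1$, then $\Psi_\lambda<0$ on $(0,1)$.

Since $\Psi_\lambda(t)$ is continuous and nonincreasing in $\lambda$, both statements follow. For the negative assertions, take $c=\rho^2$ if $\rho<1$, and take $c$ close to $1$ if $\rho=1$. ∎

**Proof of Theorem 2.** Let $\Delta=(\log s)/s-(\log r)/r$. By (A.2) and Lemma 1, the limit of $2/n$ times the log Bayes factor in favor of the true model is

$$
\begin{aligned}
E_j&=\Delta+(1-1/s)\log(1-\lambda t)-(1-1/r)\log(1-t)&&\text{under }M_j,\\
E_i&=-\Delta+(1-1/r)\log(1-\lambda't)-(1-1/s)\log(1-t)&&\text{under }M_i,
\end{aligned}
$$

where $\lambda'<1$. These exponents also underlie Theorem 5 of [22].

If $\Delta<0$, then $E_j<0$ for $c=0$ and small $t$.

Let $\Delta>0$. If some admissible parameter sequence of $M_i$ has $\delta_{ij}^*>0$, multiplying its coefficients by a small constant makes $E_i<0$. Otherwise $\|(I_n-H_j)H_i\|\to0$, so that $\rho=1$. At $\lambda=1$ we have $E_j=\Delta+(1/r-1/s)\log(1-t)$, which is negative for $t$ near $1$. By continuity, $E_j<0$ for some $\lambda<1$.

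Let $\Delta=0$. Then $E_i>0$ always. With $\mu=(1-1/r)/(1-1/s)\in(0,1)$, the exponent $E_j$ has the sign of $1-\lambda t-(1-t)^\mu$. By concavity, this is positive for all $t\in(0,1)$ if $\lambda\le\mu$. It is negative for small $t$ if $\lambda>\mu$. Finally, $\lambda\le\mu$ is equivalent to $c\le1-1/r+1/s$. ∎

For Theorem 4 we need nearly extremal vectors of $NN'$ whose entries stay bounded. We obtain them by adding random signs to the usual closed-walk proof of the Alon–Boppana bound.

**Lemma 2.** *Fix an equireplicate design and $c_0<\rho_0^2$. Along a subsequence there are vectors $u\in\mathbb R^p$, with entries in a fixed finite set, whose empirical distributions converge to a law with mean $0$ and variance $1$, and for which*

$$
\frac{u'NN'u}{rsp}\to c\in(c_0,1].
$$

*In particular, $\rho\ge\rho_0$.*

**Proof.** Let $\mu_d=p^{-1}\operatorname{tr}(NN')^d$. Let $W_d$ count the closed walks of length $2d$ from a vertex of degree $r$ in the infinite $(r,s)$-biregular tree. This tree covers each component of the multigraph, so $\mu_d\ge W_d$. Its spectral radius is $\sqrt{r-1}+\sqrt{s-1}$ [12], so $W_d^{1/d}\to rs\rho_0^2$. Fix $d$ with $W_{2d}^{1/(2d)}>rsc_0$. By Jensen's inequality,

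$$
\mu_{2d+1}/\mu_{2d}\ge\mu_{2d}^{1/(2d)}\ge W_{2d}^{1/(2d)}>rsc_0 .
$$

Let $\omega$ have independent uniform $\pm1$ entries, and put $u=(NN')^d\omega$. The entries of $u$ are integers bounded in absolute value by $(rs)^d$. The quadratic forms $u'u$ and $u'NN'u$ have means $p\mu_{2d}$ and $p\mu_{2d+1}$, and variances $O(p)$. Also $1_p'u=(rs)^d1_p'\omega=O_P(\sqrt p)$.

Choose realizations for which these three quantities are within $o(p)$ of their means. Pass to a subsequence along which the empirical distribution and $\mu_{2d+1}$ converge, and rescale by a constant. This is possible because $1\le\mu_{2d}\le(rs)^{2d}$.

Centering $u$ does not change the limit $c$, which is the limiting fraction of the signal captured by $M_B$. Hence $\rho^2\ge c>c_0$. ∎

**Proof of Theorem 3.** Put $x=\sqrt{r-1}$ and $y=\sqrt{s-1}$. The inequality $\rho_0^2\le c_*$ reads $(x+y)^2\le(1+x^2)(1+xy)$, that is, $y-1/y\le x(x^2-1)$. Both sides of the last inequality are nonnegative, and squaring gives

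$$
s-3+\frac1{s-1}\le(r-1)(r-2)^2 .
$$

Since $s\ge3$, we have $0<1/(s-1)<1$. For integers, the inequality is therefore equivalent to (4.1), and equality never occurs.

If (4.1) fails, Lemma 2 gives $\rho^2\ge\rho_0^2>c_*$ on every equireplicate design. If (4.1) holds, then $r\ge3$, so Ramanujan graphs exist, and they have $\rho^2\le\rho_0^2<c_*$. Theorem 1(b) now gives the first two assertions.

The only integer solution of $r^{1/r}=s^{1/s}$ with $2\le r<s$ is $(2,4)$. For it, $\rho^2\ge\rho_0^2=(2+\sqrt3)/4>3/4$. The last assertion follows from Theorem 2. ∎

We now prepare the proof of Theorem 4. The data are generated under $M_A$ with $\alpha=0$, $\sigma=1$ and effects $\theta\in\mathbb R^p$. Let $Y_k^A\in\mathbb R^r$ and $Y_l^B\in\mathbb R^s$ be the observations at level $k$ of $A$ and at level $l$ of $B$. Let $\varphi_d$ be the standard normal density on $\mathbb R^d$. For a distribution $G$ on $\mathbb R$, put

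$$
\Lambda_{d,G}(z)=\int e^{\sqrt d\,\vartheta z-d\vartheta^2/2}\,G(d\vartheta),
$$

$$
f_{d,G}(y)=\int\varphi_d(y-\vartheta1_d)\,G(d\vartheta)=\varphi_d(y)\,\Lambda_{d,G}(\sqrt d\,\bar y).
$$

Note that $E\Lambda_{d,G}(Z)=1$. Define

$$
I(G)=\frac1rE\big[\Lambda_{r,G}(Z)\log\Lambda_{r,G}(Z)\big],\qquad
J_n(\theta;K,\sigma_1)=\frac1n\sum_{l=1}^qE\log\frac{\sigma_1^{-s}f_{s,K}(Y_l^B/\sigma_1)}{\varphi_s(Y^B_l)} .
$$

**Lemma 3.** *Assume (A). Let $K$ be a distribution whose weak neighborhoods all have $\Pi_n$-probability $e^{-o(n)}$, and let $\sigma_1>0$. Suppose that, along a subsequence, the vectors $\theta$ have entries in a fixed finite set $S$, their empirical distributions $G_n$ converge to $G$, and*

$$
\liminf_n J_n(\theta;K,\sigma_1)>I(G).\tag{A.3}
$$

*Then the conclusion of Theorem 4 holds.*

**Proof.** Let $m_0$, $m_A$ and $m_B$ be the marginal likelihoods.

*Step 1: an upper bound for $m_A$.* Let $G$ have mean $\bar\vartheta$ and variance $\delta$, and let $\psi$ be the density of $N(\bar\vartheta1_n,(1+\delta)I_n)$. Direct integration gives

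$$
m_0(Y)=\Gamma\Big(\frac{n-1}2\Big)\,n^{-1/2}\pi^{-(n-1)/2}\,\|Y-\bar Y1_n\|^{-(n-1)} .
$$

Thus $n^{-1}\log m_0(Y)$ and $n^{-1}\log\psi(Y)$ both tend in probability to $-\frac12\log\{2\pi e(1+\delta)\}$.

Integrating out $\alpha$ and $\sigma$ shows that $m_A/m_0$ is the ratio of the marginal densities of $(Y-\bar Y1_n)/\|Y-\bar Y1_n\|$ under $M_A$ and $M_0$; compare [4]. Hence $\int(m_A/m_0)\psi=1$.

Let $f(Y)=\prod_kf_{r,G_n}(Y_k^A)$, which is the density of the data when the effects are drawn independently from $G_n$. By (A), the event

$$
\mathcal E=\{m_A/m_0>e^{\sqrt n}f/\psi\}
$$

is invariant under permutations of the blocks $Y^A_k$. A sample of size $p$ from $G_n$ is a permutation of $\theta$ with probability at least $(p+1)^{-|S|}$ [7, Theorem 11.1.4]. Therefore

$$
P_\theta(\mathcal E)\le(p+1)^{|S|}\int_{\mathcal E}f\le(p+1)^{|S|}e^{-\sqrt n}\to0 .
$$

Moreover, $\log(f/\varphi_n)$ is a sum of $p$ independent terms with bounded variances, and its mean is $nI(G_n)$. We conclude that

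$$
n^{-1}\log(m_A/\varphi_n)\le I(G)+o_P(1).\tag{A.4}
$$

*Step 2: a lower bound for $m_B$.* For $y\in\mathbb R^s$, put

$$
h(y;K',\alpha,\sigma)=\log\{\sigma^{-s}f_{s,K'}((y-\alpha1_s)/\sigma)\}.
$$

This function is jointly continuous, with the weak topology for $K'$. All $K'$ near $K$ give mass at least $1/2$ to some fixed bounded interval, so $|h|\le C(1+\|y\|^2)$ on a neighborhood of $(K,0,\sigma_1)$. Given $\eta>0$, there is therefore a smaller neighborhood on which, for all $y$,

$$
h(y;K',\alpha,\sigma)\ge h(y;K,0,\sigma_1)-\eta(1+\|y\|^4).
$$

Its prior mass is $e^{-o(n)}$. The $Y_l^B$ are independent and have bounded moments of every order. Restrict the integral defining $m_B$ to this neighborhood, apply Chebyshev's inequality, and let $\eta\to0$. This gives

$$
n^{-1}\log(m_B/\varphi_n)\ge J_n(\theta;K,\sigma_1)-o_P(1).\tag{A.5}
$$

By (A.3)–(A.5), $m_A/m_B\to0$ exponentially fast in probability.

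*Step 3: making $\delta^*_{AB}$ positive.* We have $\delta_{AB}=\theta'Q\theta/p$, where $Q=I_p-NN'/(rs)$ is positive semidefinite and $\operatorname{tr}Q\ge p-q$. By averaging over signs, there is $\omega\in\{\pm1\}^p$ with $\omega'Q\omega\ge p-q$. Replacing $\omega$ by $-\omega$ if necessary, we may assume that $\theta'Q\omega\ge0$. For $\kappa>0$, the effects $\theta+\kappa\omega$ then have $\delta_{AB}\ge\kappa^2(1-r/s)$.

Pass to a subsequence along which the empirical distribution of the pairs $(\theta_k,\omega_k)$ converges. As $\kappa\to0$, the change in $I(G)$ tends to zero. So does the change in $J_n$, uniformly in $n$, because each summand is the same continuous function of $s$ bounded means. Hence (A.3) holds for $\theta+\kappa\omega$ when $\kappa$ is small and fixed. Apply Steps 1 and 2 to these effects, along a further subsequence on which $\delta_{AB}$ converges. ∎

**Proof of Theorem 4.** It suffices to verify (A.3), with $K$ the law of $\tau\xi$ for a small $\tau$. In each case below, $n\to\infty$ first. The symbols $o(\cdot)$ and $O(\cdot)$ refer to an auxiliary sequence, of which we finally fix a sufficiently late term.

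(a) *Suppose that (4.2) fails.* Then (4.1) fails by hypothesis, so $\rho_0^2>c_*$. Take $u$ from Lemma 2 with $c>c_*$. Then $\lambda=(sc-1)/(s-1)$ satisfies

$$
0<\lambda\le1,\qquad(s-1)\lambda^2>r-1.\tag{A.6}
$$

Choose sequences $x\to\infty$ and $h\downarrow0$ with $x^4T(x)/U(x)^2=o(h^4)$, and put $\tau=h/x$. Let $w=T(x)$ be the mass of $K$ outside $[-h,h]$. Let $\tilde K$ be $K$ conditioned on that interval, and let $v$ be its variance. Then

$$
v=\frac{h^2U(x)}{x^2(1-w)}\le h^2,\qquad w=o(v^2).
$$

Set

$$
\delta=v/\lambda,\qquad\theta=\sqrt\delta\,u,\qquad\sigma_1^2=1+(1-\lambda)\delta .
$$

The law $G$ has mean $0$, variance $\delta$ and support of size $O(\sqrt\delta)$. By Taylor's formula,

$$
\Lambda_{r,G}(z)=1+\tfrac12r\delta(z^2-1)+O(\delta^{3/2}e^{C|z|}).
$$

Since $(1+y)\log(1+y)\le y+y^2/2+|y|^3$ for $y>-1$, and $E\Lambda_{r,G}(Z)=1$, we obtain

$$
I(G)\le r\delta^2/4+o(\delta^2).\tag{A.7}
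$$

Let $V=\sqrt s\,\bar Y_l^B/\sigma_1$, where $l$ is uniform on $\{1,\dots,q\}$. As $n\to\infty$, the quantity $J_n-s^{-1}E\log\Lambda_{s,K}(V)$ tends to

$$
-\tfrac12\log\sigma_1^2+\tfrac12(1+\delta)(1-\sigma_1^{-2})=\tfrac14(1-\lambda^2)\delta^2+O(\delta^3).\tag{A.8}
$$

We may write $V=(\sqrt\delta\,D+Z)/\sigma_1$, where $D=(N'u)_l/\sqrt s$ is bounded and independent of $Z$, and $ED^2\to sc$. Consequently,

$$
EV^2\to\frac{1+sc\delta}{\sigma_1^2}=1+s\lambda\delta+O(\delta^2).
$$

The symmetrized density of $V$, divided by $\varphi_1(z)$, equals

$$
\sigma_1e^{-(\sigma_1^2-1)z^2/2}\,E\big[e^{-\delta D^2/2}\cosh(\sigma_1\sqrt\delta\,Dz)\big]=1+O(\delta e^{C|z|}).
$$

Hence $E\chi(V)=E\chi(Z)+O(\delta)$, uniformly in $n$ and in even functions $\chi$ with $|\chi(z)|\le e^{C|z|}$.

Since $\tilde K$ is symmetric,

$$
X(z):=\Lambda_{s,\tilde K}(z)-1=\tfrac12sv(z^2-1)+R(z),
$$

where $R$ is even, $|R(z)|\le Ch^2ve^{C|z|}$ and $ER(Z)=0$. Thus $ER(V)=O(h^2v\delta)=o(v^2)$. Using $\lambda\delta=v$, we find, in the limit $n\to\infty$,

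$$
EX(V)=\tfrac12s^2v^2+o(v^2),\qquad EX(V)^2=\tfrac12s^2v^2+o(v^2),\qquad E|X(V)|^3=O(v^3).
$$

Also $X\ge e^{-sh^2/2}-1\ge-1/2$ for small $h$, and $\log(1+y)\ge y-y^2/2-|y|^3$ for $y\ge-1/2$. Because $\Lambda_{s,K}\ge(1-w)(1+X)$ and $w=o(v^2)$,

$$
\liminf_nE\log\Lambda_{s,K}(V)\ge s^2\lambda^2\delta^2/4+o(\delta^2).
$$

Together with (A.8), this gives

$$
\liminf_nJ_n\ge\{1+(s-1)\lambda^2\}\delta^2/4+o(\delta^2).
$$

By (A.6) and (A.7), condition (A.3) eventually holds.

(b) *Suppose that (4.2) holds.* Then $C'x^{-4}\le T(x)\le Cx^{-\gamma}$ for large $x$, where we may take $\gamma\le1$. Choose $\eta\in(0,1)$ with $(1-\eta^2)s>r+1/2$, and put $x_\nu=(1+\eta)^\nu$.

We first find scales at which $T$ behaves regularly, by the device of Pólya peaks. The upper bound on $T$ implies that

$$
T(x_{\nu+1})\le(1+\eta)^{-\gamma/2}T(x_\nu)\tag{A.9}
$$

for infinitely many indices. For each such index $\nu_0$, let $\nu$ maximize $x_\nu^5T(x_\nu)$ over $0\le\nu\le\nu_0$. The lower bound on $T$ shows that $\nu\to\infty$ as $\nu_0\to\infty$. This $\nu$ also satisfies (A.9), either because $\nu=\nu_0$ or by maximality. Maximality and the monotonicity of $T$ also give

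$$
T(x)\le C(x_\nu/x)^5T(x_\nu),\qquad1\le x\le x_\nu.\tag{A.10}
$$

Define $L>0$ by

$$
e^{-(r+1/2)L^2/2}=P(x_\nu<\xi\le x_{\nu+1}).
$$

By (A.9) and symmetry, this probability is at least $C'T(x_\nu)$. Hence $L\to\infty$ and $L^2=O(\log x_\nu)$, so that $\tau=L/x_\nu\to0$. Put $\zeta=e^{-rL^2/2}$. By (A.10), the mass of $K$ outside $[-1,1]$ is

$$
w=T(x_\nu/L)\le CL^5e^{-(r+1/2)L^2/2}=o(\zeta).
$$

Choose any $\lfloor\zeta p/s\rfloor$ levels of $B$. Choose $\lfloor\zeta p\rfloor$ levels of $A$ that include all those occurring with the chosen levels of $B$. Put $\theta_k=L$ at these levels of $A$ and $\theta_k=0$ elsewhere, and take $\sigma_1=1$. Then $G$ has mass $\zeta$ at $L$ and mass $1-\zeta$ at $0$, and

$$
rI(G)=(1-\zeta)E\log\Lambda_{r,G}(Z)+\zeta E\log\Lambda_{r,G}(\sqrt rL+Z).
$$

The first expectation is nonpositive by Jensen's inequality. By the choice of $\zeta$, we have $\Lambda_{r,G}(\sqrt rL+Z)\le1+e^{\sqrt rLZ}$. Therefore

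$$
I(G)=O(\zeta L).\tag{A.11}
$$

It remains to bound $J_n=n^{-1}\sum_lE\log\Lambda_{s,K}(\sqrt s\,\bar Y^B_l)$ from below. Let $\tilde K$ be $K$ conditioned on $[-1,1]$. Its variance $v=\tau^2U(1/\tau)/(1-w)$ satisfies $v^2\le Cw$, by (4.2). The function $X=\Lambda_{s,\tilde K}-1$ satisfies

$$
EX(Z)=0,\qquad X\ge e^{-s/2}-1,\qquad|X(z)|\le Cve^{C|z|}.
$$

It follows that $E\log\Lambda_{s,K}(Z)\ge\log(1-w)-Cv^2\ge-C'w$. The function $\log\Lambda_{s,K}$ is even and convex, so shifting $Z$ cannot decrease this expectation. Thus every level of $B$ contributes at least $-C'w$.

At a chosen level, $\sqrt s\,\bar Y_l^B$ is distributed as $\sqrt sL+Z$. Restrict $K$ to $(L,(1+\eta)L]$, which has mass $e^{-(r+1/2)L^2/2}$. On this interval, $s\vartheta L-s\vartheta^2/2\ge(1-\eta^2)sL^2/2$. By Jensen's inequality, the contribution of a chosen level is at least $\{(1-\eta^2)s-r-1/2\}L^2/2$. Hence

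$$
\liminf_nJ_n\ge\frac{(1-\eta^2)s-r-1/2}{2rs}\,\zeta L^2-o(\zeta).
$$

By (A.11), condition (A.3) holds when $L$ is large. ∎

**Proof of Theorem 5.** Let $S_A$ be the set of observations with level of $A$ different from $1$, and define $S_B$ likewise. These sets are disjoint and have sizes $p-1$ and $q-1$.

The centered column space of $M_A$ is the orthogonal sum of the contrasts supported on $S_A$ and the span of the centered indicator of $S_A$. Every mean vector of $M_B$ is constant on $S_A$, and so is orthogonal to those contrasts. The same holds with $A$ and $B$ exchanged. Thus $\rho_n$ is the absolute correlation between the two indicators:

$$
\rho_n^2=\frac{(p-1)(q-1)}{(n-p+1)(n-q+1)}\to\frac1{(r-1)(s-1)}.
$$

For $2\le r<s$, this limit is at most $1/(s-1)\le2/s\le c_*$. The result follows from Theorem 1(b). ∎
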